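\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\title{Counting Malls in Hotelling-Downs with Facility Synergy:\\
A Sharp Cube-Root Bound for Smooth Positive Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hotelling-Downs game with facility synergy of Anshelevich, Lin and Prisament, a client's cost for a location is its distance divided by the number of facilities there. With uniform clients, all $k$ facilities can share one mall in equilibrium. We ask how few malls an equilibrium can have when clients are not uniform. For every positive $C^2$ client density $f$ on an interval and all large $k$, we construct an exact pure Nash equilibrium with $O(k^{1/3})$ malls. Our main result is that when $1/f^2$ is concave, the least number of malls in an equilibrium is
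\[
\Big(\frac{k}{12}\Big)^{1/3}\int f\,\big|(1/f^2)''\big|^{1/3}\;+\;o(k^{1/3}).
\]
Thus an arbitrarily small perturbation of the uniform density can force the number of malls to infinity. If $(1/f^2)''<0$ everywhere, we also show that a mall of $n$ facilities in equilibrium must draw its clients from $\Omega(n^3/k^2)$ separate intervals, and that this order is best possible.
\end{abstract}

\section{Introduction}
The model of Hotelling \cite{Hotelling} and Downs \cite{Downs} describes stores choosing sites along a street, or candidates choosing positions on a political spectrum. Each of $k$ \emph{facilities} picks a point of an interval, trying to attract as many \emph{clients} as it can. In the classic version clients go to the nearest facility, so a cluster of stores has no more pull than a single one.

Anshelevich, Lin and Prisament \cite{ALP} added \emph{facility synergy} to this game. A client at $x$ pays $|x-x_i|/n_i$ to visit a \emph{stack} (or mall) of $n_i$ facilities at $x_i$, and the members of a stack share its clients equally. For uniform clients, they showed that one stack holding all the facilities is a Nash equilibrium. They also observed that a stack can serve \emph{bubbles}, which are distant intervals of clients who pass other facilities on their way to it.

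It is natural to ask how much concentration synergy can sustain in general. Given a population of clients, \emph{what is the smallest number of malls in a Nash equilibrium?} In political terms, how few parties can $k$ candidates form so that nobody wants to switch parties or run alone? One might expect a bounded answer, perhaps one mall for each mode of the population. We show that the answer can instead grow as the cube root of $k$, and that for smooth positive densities it never grows faster.

\subsection{Our Contributions}
Fix a positive $C^2$ probability density $f$ on $[0,1]$. Let $N_k(f)$ be the least number of stacks in a pure Nash equilibrium with $k$ facilities, and put
\[
\kappa=-\big(1/f^2\big)'',\qquad \kappa_+=\max\{\kappa,0\}.
\]
\emph{We first prove that exact pure equilibria exist for all sufficiently large $k$, and that $N_k(f)=O(k^{1/3})$} (Theorem \ref{thm:upper}). Without synergy, even existence fails for densities arbitrarily close to uniform \cite{Fournier}.

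Our main result is a lower bound for all equilibria, with or without bubbles (Theorem \ref{thm:main}). \emph{When $\kappa\ge0$ the two bounds agree, including the constant:}
\[
\lim_{k\to\infty}\frac{N_k(f)}{k^{1/3}}=12^{-1/3}\int_0^1 f\kappa^{1/3}.
\]
The lower bound is also useful when $\kappa$ changes sign. For example, take $f$ proportional to $1+a(2x-1)^2$, so that $a$ measures how polarized the clients are. For large $k$, the least number of malls is $1$ if $a=0$, is $\Theta(k^{1/3})$ if $0<a<1$, and is $2$ if $a>1$ (Proposition \ref{prop:example}). In this family, strong polarization supports a two-party system, while mild polarization supports no bounded number of parties.

Finally, we show that bubbles are what makes large malls possible. \emph{If $\kappa>0$ everywhere, the clients of a stack of size $n$ in an equilibrium form $\Omega(n^3/k^2)$ separate intervals.} This order is attained for $k^{2/3}\le n\le\varepsilon k$ with $k-n$ even, where $\varepsilon>0$ depends on $f$ and $k$ is large (Theorem \ref{thm:bubbles}).

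\subsection{Related Work}
The closest work is \cite{ALP}, which introduced the game and bounded its Price of Anarchy for uniform clients. We borrow several of its ideas. These are the balance of utilities obtained by joining another stack (its Proposition 5.1), the comparison of competing costs with a linear interpolant (Lemma 4.2), and the deviation of a facility to the edge of its own stack's clients (Lemma 5.5). Its Example 4.1, a pair of facilities followed by a bubble, is the building block of our appendix.

For the classic model, non-uniform clients were studied by Eaton and Lipsey \cite{EL}, and with mixed strategies by Osborne and Pitchik \cite{OP}. Fournier \cite{Fournier} showed that a density proportional to $1+\epsilon x$ admits no pure equilibrium for any $k\ge3$. He also constructed \emph{approximate} equilibria for positive Lipschitz densities and large $k$. Exact equilibria for large $k$ are known for uniform clients on networks \cite{FS}, and for finite sets of locations or clients \cite{NS,FHMT}.

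Other models also reward size. Fournier and Schr\"oder \cite{FSch} study two firms whose clients value popularity. Osborne and Tourky \cite{OT} show, in a different model of party formation on a line, that economies of size lead to at most two parties. We are not aware of earlier work on the least number of stacks under facility synergy.

On the technical side, the clients' choices form a weighted Voronoi diagram on a line \cite{Aur}, and Lemma \ref{lem:spans} records elementary facts about such diagrams. Choosing cell sizes from a continuous profile, as we do in Section \ref{sec:exist}, is a standard device in quantization \cite{GN}.

\section{The Model and the Number of Malls}
\paragraph{Facility Synergy with Non-Uniform Clients}
Clients are distributed on $X=[0,1]$ according to a probability measure $\mu$ with a positive density $f\in C^2(X)$. Each of $k$ facilities chooses a point of $X$. The $n_i\ge1$ facilities at an occupied point $x_i$ form stack $i$. A client at $x$ has cost $c(x,x_i)=|x-x_i|/n_i$ for this stack, and pays $c(x)=\min_i c(x,x_i)$.

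The \emph{market} $U_i$ is the set of clients for whom stack $i$ is strictly cheapest. Ties occur at only finitely many points. Each member of stack $i$ has utility $v_i=\mu(U_i)/n_i$. A placement is a (pure Nash) \emph{equilibrium} if no facility gains by moving alone. We write $N_k(f)$ for the least number of stacks in an equilibrium, counting stacks of every size.

\paragraph{Pieces, Bubbles and Spans}
The connected components of $U_i$ are its \emph{pieces}, and $J_i$ is their number. The piece containing $x_i$ is the \emph{core interval}. Every other piece lies in a bubble in the sense of \cite{ALP}. The \emph{span} $S_i$ is the convex hull of $U_i$, and $s_i$ is the number of stacks located in $S_i$, including stack $i$ itself. We drop the index when discussing a single stack.

Throughout, $f$ is fixed and implied constants may depend on it. Unless stated otherwise, limits are taken as $k\to\infty$.

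\section{Properties of Markets and Equilibria}
\begin{lemma}\label{lem:spans}
In any placement:
\begin{enumerate}[(a),nosep]
\item any two spans are nested or disjoint;
\item if $U_j$ meets $S_i$, then $x_j\in S_i$;
\item there is a stack between any two pieces of $U_i$, so $J_i\le s_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j\ne i$ and $n_j\le n_i$. The set where $j$ is strictly cheaper than $i$ is an interval, as is the set where it is weakly cheaper. Hence $j$ is strictly cheaper than $i$ throughout $S_j$, and $U_i$ misses $S_j$. If $U_i$ lies on one side of $S_j$, the spans are disjoint. Otherwise $S_j\subseteq S_i$. This proves (a).

By the same observation, a stack $j\neq i$ that is weakly cheaper than $i$ somewhere in $S_i$ has $n_j<n_i$. In (b) this gives $x_j\in S_j\subseteq S_i$. For (c), take $x\notin U_i$ between the two pieces, and a stack $j\neq i$ that is weakly cheaper at $x$. The interval on which $j$ is weakly cheaper than $i$ contains $x$ and $x_j$ and misses $U_i$.
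\end{proof}

\begin{lemma}\label{lem:basic}
In an equilibrium, for every stack $i$:
\begin{enumerate}[(a),nosep]
\item $\frac1{2k}\le v_i\le\big(1+\frac1{n_i}\big)\frac1k$;
\item $\mu\{x:|x-y|<c(x)\}\le v_i$ for every $y\in X$;
\item $\max_x c(x)=O(1/k)$ and $|S_i|=\Theta(n_i/k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Joining a stack can only enlarge its market, so $v_i\ge v_jn_j/(n_j+1)$ for all $i,j$. Since the average utility is $1/k$, (a) follows.

The set in (b) is empty if $y$ is occupied. Otherwise any facility moving to $y$ wins all of it, because the move makes no other stack cheaper.

As $c$ is $1$-Lipschitz, this set contains all clients at distance less than $c(y)/2$ from $y$. Hence $c(y)=O(1/k)$. Finally, $n_iv_i/\max f\le|S_i|\le2n_i\max c$.
\end{proof}

The next lemma bounds the utility of a facility that sets up on its own.

\begin{lemma}\label{lem:single}
There is $d_0>0$, depending only on $f$, with the following property. Suppose a singleton is the only stack between stacks of sizes $m,m'$ at $z<z'$, where $z'-z\le d_0$. One of the two stacks may be replaced by an endpoint of $X$, counted as having size $0$. Let
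\[
H=\frac{z'-z}{m+m'},\qquad b=z+mH,\qquad \bar m=\max\{m,m'\}.
\]
Then the singleton's utility is at most $2Hf(b)\frac{\bar m}{\bar m+1}(1+O(H))$.
\end{lemma}
\begin{proof}
Let the singleton be at $y$. Its market is an interval with endpoints $y-t$ and $y+t'$ in $[z,z']$. No client in $[z,z']$ pays more than $H$, so $t,t'\le H$. Comparing costs at the two endpoints gives
\[
(m+1)t\le y-z,\qquad (m'+1)t'\le z'-y .
\]
If, say, $m\ge m'$, then $(m+1)(t+t')\le(m+m')H+(m-m')H$. Thus $t+t'\le2H\bar m/(\bar m+1)$, which proves the lemma when $b\in[y-t,y+t']$.

Otherwise, by symmetry, assume $e=y+t'<b$, with no assumption on which stack is larger. Then $mt'\le e-z$, so $(m+1)(t+t')\le2(e-z)$. For small $d_0$, the function $(x-z)f(x)$ increases on $[z,z']$. The utility is therefore at most
\[
\frac{2(e-z)f(e)}{m+1}(1+O(H))\le 2Hf(b)\frac{m}{m+1}(1+O(H)).\qedhere
\]
\end{proof}

\subsection*{The Deficit of an Interval}
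\begin{definition}
For $[l,r]\subseteq X$, let
\[
M(l,r)=\frac{2(r-l)}{1/f(l)+1/f(r)},\qquad D(l,r)=M(l,r)-\mu[l,r].
\]
We call $D(l,r)$ the {\bf deficit} of $[l,r]$. Let $E$ be the set of points $x$ such that $\kappa(x)>0$ and every interval $[l,r]\ni x$ with $l<r$ has positive deficit.
\end{definition}

For intuition, consider a large stack with market $[l,r]$. A member who moves next to $r$ earns about $2f(r)c(r)$, and similarly at $l$. Since $c(l)+c(r)=(r-l)/n$, the stack needs about $M(l,r)$ clients to keep its members. Leaving carries a small penalty, which we will see makes up for a deficit of at most about $\frac1{2k}$. Part (a) below then explains the cube root.

\begin{lemma}\label{lem:deficit}
\leavevmode
\begin{enumerate}[(a),nosep]
\item $D(l,r)=\frac1{24}(\kappa(l)+o(1))\,\mu[l,r]^3$, uniformly as $r-l\to0$.
\item $E$ is open in $X$. For each compact $K\subseteq E$ there is $\gamma>0$ such that $D(l,r)\ge\gamma\mu[l,r]^3$ whenever $[l,r]$ meets $K$.
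\item If $\kappa\ge0$ on $X$, then $E=\{x:\kappa(x)>0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi=1/f^2$, and let $\ell$ be its linear interpolant on $[l,r]$. Direct integration gives $\int_l^r\ell^{-1/2}=M(l,r)$, so
\[
D(l,r)=\int_l^r\big(\ell^{-1/2}-\varphi^{-1/2}\big).
\]
This is positive if $\varphi$ is concave and not affine on $[l,r]$, which proves (c).

As $r-l\to0$, we have $\varphi(x)-\ell(x)=\frac12(\kappa(l)+o(1))(x-l)(r-x)$. The integrand equals this quantity times $\frac12f(l)^3+o(1)$. Integrating proves (a).

By (a), $D(l,r)/\mu[l,r]^3$ extends continuously to the compact triangle $0\le l\le r\le1$, with value $\kappa/24$ on the diagonal. A point $x$ lies in $E$ exactly when this extension is positive for all $l\le x\le r$. Part (b) follows by compactness.
\end{proof}

\section{Existence of Equilibria with Few Malls}\label{sec:exist}
We build an equilibrium from stacks whose sizes vary slowly. For this section and the appendix, extend $f$ to a positive $C^2$ function on $\mathbb R$ that is constant outside a compact set, and extend $\mu$ accordingly. Lemma \ref{lem:deficit}(a) remains valid.

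\begin{theorem}\label{thm:upper}
For every positive $C^2$ density $f$, an equilibrium exists for all sufficiently large $k$, and
\[
\limsup_{k\to\infty}\frac{N_k(f)}{k^{1/3}}\le12^{-1/3}\int_Xf\kappa_+^{1/3}.
\]
\end{theorem}
\begin{proof}
\emph{Stack sizes.} Fix $\varepsilon>0$ and let $\nu_0=(12/(\kappa_++\varepsilon))^{1/3}$. The function $\frac1{2\nu_0}-\frac{\kappa_+\nu_0^2}{24}$ is positive on $X$, so it exceeds $2\theta$ for some $\theta>0$. Decreasing $\nu_0$ preserves this inequality. By decreasing it on small neighborhoods of $0$ and $1$, we obtain a positive continuous $\nu$ such that, with $\delta=\kappa\nu^2/24$,
\begin{equation}\label{eq:margin}
\frac1{2\nu}-\max\{\delta,0\}>2\theta,\qquad
\delta(0),\delta(1)<\theta,\qquad
\int_X\frac f\nu\le\int_X\frac f{\nu_0}+\varepsilon .
\end{equation}
It suffices to construct, for all large $k$, an equilibrium with $N=\lceil k^{1/3}\int_Xf/\nu\rceil$ stacks, and then let $\varepsilon\to0$. All error terms below are uniform over the stacks, and may depend on $\nu$ and $\theta$.

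Put $\sigma=k^{-2/3}$. Let $0=\xi_0<\dots<\xi_N=1$ divide $\int_X f/\nu$ into equal parts, and set
\[
n_i=\lfloor k\mu[0,\xi_i]\rfloor-\lfloor k\mu[0,\xi_{i-1}]\rfloor .
\]
Then $\sum n_i=k$ and $n_i=(1+o(1))\nu(\xi_i)/\sigma$. In particular, $n_{i+1}/n_i=1+o(1)$.

\medskip\noindent\emph{Locations.} Let $\pi_i=\delta(\xi_i)$ for $0<i<N$, and $\pi_i=\delta(\xi_i)-2\theta$ for $i\in\{0,N\}$. Given $\lambda\in[\frac1{2k},\frac2k]$, set $b_0=0$ and define recursively
\[
p_i=\lambda(1+\sigma\pi_i),\qquad h_i=\frac{p_i}{2f(b_i)},\qquad
b_i=b_{i-1}+n_i(h_{i-1}+h_i).
\]
The right side of the last equation is $O(k^{-1/3})$-Lipschitz in $b_i$. So $b_i$ is uniquely determined and continuous in $\lambda$.

By construction, $M(b_{i-1},b_i)/n_i$ is an average of $p_{i-1}$ and $p_i$ with weights $\frac12+o(1)$. Lemma \ref{lem:deficit}(a) then gives $\mu[b_{i-1},b_i]=n_i\lambda(1+O(\sigma))$, and hence $\mu[0,b_N]=k\lambda(1+O(\sigma))$. By the intermediate value theorem, we can fix $\lambda=(1+o(1))/k$ with $b_N=1$. The same estimate shows that $b_i=\xi_i+o(1)$. Place stack $i$ at
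\[
x_i=b_{i-1}+n_ih_{i-1}=b_i-n_ih_i .
\]

\medskip\noindent\emph{Utilities.} In this placement, and also after one facility switches stacks, no client passes one stack to reach another. Indeed, suppose a client pays $t$ at a stack of size $m$ and passes its neighbor of size $m'$. The distance between the two stacks is then at most $t(m-m')$. But this distance is $\Theta(k^{-1/3})$, whereas $t=O(1/k)$ and $m-m'=o(k^{2/3})$.

Thus stack $i$ serves the interval from $b_{i-1}$ to $b_i$. By Lemma \ref{lem:deficit}(a), its deficit is $n_i\lambda\sigma(\delta(\xi_i)+o(1))$. Subtracting this from $M(b_{i-1},b_i)$ gives
\begin{equation}\label{eq:util}
v_i=\begin{cases}\lambda(1+o(\sigma)),&1<i<N,\\ \lambda(1-\theta\sigma+o(\sigma)),&i\in\{1,N\}.\end{cases}
\end{equation}
We now check every deviation, using $1/k=o(\sigma)$.

\medskip\noindent\emph{Joining stack $j$.} The cost at the right end of its market stays $h_j$ if the mover comes from stack $j+1$. Otherwise it becomes
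\[
h_j\,\frac{n_j+n_{j+1}}{n_j+n_{j+1}+1},
\]
where $n_0=n_{N+1}=0$. The left end is symmetric. The market length per member is the sum of these two costs. At least one of them drops, so the sum falls by a fraction at least $(1-o(1))/(4n_j)$.

Both ends of the market move by $O(1/k)$, so its mean density changes by $O(1/k)$. The mover therefore earns at most
\[
\lambda\Big(1-\frac{\sigma}{4\nu(\xi_j)}+o(\sigma)\Big).
\]

\medskip\noindent\emph{Moving between $x_j$ and $x_{j+1}$.} Lemma \ref{lem:single} applies with $m+m'\ge n_j+n_{j+1}-1$. This gives
\[
H\le h_j\Big(1+\frac{1+o(1)}{2n_j}\Big),\qquad
\frac{\bar m}{\bar m+1}=1-\frac{1+o(1)}{n_j},\qquad b=b_j+O(1/k).
\]
The mover earns at most
\[
\lambda\Big(1+\sigma\delta(\xi_j)-\frac{\sigma}{2\nu(\xi_j)}+o(\sigma)\Big).
\]

\medskip\noindent\emph{Moving to the left of $x_1$.} Here $\bar m\ge n_1-1$, so $2H\bar m/(\bar m+1)\le2h_0$. The mover earns at most
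\[
\lambda\big(1+\sigma\delta(0)-2\theta\sigma+o(\sigma)\big).
\]
Moving to the right of $x_N$ is symmetric.

By \eqref{eq:margin}, for large $k$ each of the three bounds is below every utility in \eqref{eq:util}.
\end{proof}

\section{The Least Number of Malls}\label{sec:lower}
The equilibria above have no bubbles. A lower bound must also cover equilibria in which stacks use bubbles to make up their deficit. We first show that each piece can make up only $O(1/k)$ of it. We then show that the extra stacks needed to separate the pieces outweigh this gain.

\subsection*{Bounding the Size of a Stack}
Consider a stack of size $n\ge2$ at $z$ in an equilibrium. For $b\in X$, let $W(b)$ be the open interval between $b$ and $b-2(b-z)/(n+1)$. Solving the two linear inequalities gives
\[
W(b)=\{x:|x-y|<|x-z|/n\},\qquad\text{where } y=b-(b-z)/n .
\]
Lemma \ref{lem:basic}(b) therefore implies
\begin{equation}\label{eq:window}
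\mu(W(b)\cap U)\le v .
\end{equation}
The set of $b$ with $W(b)\subseteq U$ is closed and contains the core interval.

\begin{definition}
The {\bf trimmed span} of the stack is $T=[l',r']$, where $l'$ and $r'$ are the least and greatest $b\in X$ with $W(b)\subseteq U$.
\end{definition}

Note that $T$ lies in the closure of the span $S$.

\begin{lemma}\label{lem:trim}
Every piece not contained in $T$ has mass at most $v$. Moreover,
\[
\mu(T)\ge(n-J+1)v,\qquad D(l',r')\le\big(J+O(n/k)\big)v .
\]
\end{lemma}
\begin{proof}
A piece not contained in $T$ is not the core, and its endpoint $b$ farther from $z$ lies outside $T$. The piece and $W(b)$ both end at $b$ from the same side, and $W(b)\not\subseteq U$. So the piece lies in $W(b)\cup\{b\}$, and its mass is at most $v$ by \eqref{eq:window}. There are at most $J-1$ such pieces, which gives the bound on $\mu(T)$.

Next, $W(r')\subseteq U$ has length $2(r'-z)/(n+1)=O(1/k)$. By \eqref{eq:window},
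\[
2(r'-z)\le\frac{(n+1)v}{f(r')}\big(1+O(1/k)\big).
\]
Adding the corresponding inequality at $l'$ yields $M(l',r')\le(n+1)v(1+O(1/k))$. Now subtract $\mu(T)$.
\end{proof}

\begin{corollary}\label{cor:size}
Fix a compact $K\subseteq E$. If $T$ meets $K$, then $n=O(J^{1/3}k^{2/3})$, with a constant depending only on $f$ and $K$.
\end{corollary}
\begin{proof}
Lemmas \ref{lem:deficit}(b) and \ref{lem:trim} give $\mu(T)^3=O(J/k)$. Hence $n\le J+\mu(T)/v=J+O(J^{1/3}k^{2/3})$. The first term is absorbed because $J\le k$.
\end{proof}

\begin{theorem}\label{thm:bubbles}
Let $f$ be a positive $C^2$ density with $\kappa>0$ on $X$. There are $C_1,C_2,\varepsilon>0$ such that for all large $k$:
\begin{enumerate}[(a),nosep]
\item in every equilibrium, the market of a stack of size $n$ has at least $C_1n^3/k^2$ pieces;
\item if $k^{2/3}\le n\le\varepsilon k$ and $k-n$ is even, some equilibrium has a stack of size $n$ whose market has at most $C_2n^3/k^2$ pieces.
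\end{enumerate}
\end{theorem}
\begin{proof}
Here $E=X$, so (a) is Corollary \ref{cor:size} with $K=X$; the case $n=1$ is trivial. Part (b) is proved in Appendix \ref{app}.
\end{proof}

\subsection*{Bounding the Number of Stacks}
The following is the key lemma. It says that a span containing $s$ stacks covers asymptotically no more than $s$ of the stacks of Section \ref{sec:exist} would.

\begin{lemma}\label{lem:key}
Fix a compact $K\subseteq E$ and $\varepsilon>0$. For all large $k$ and in every equilibrium, each stack with $n\ge2$ whose trimmed span meets $K$ satisfies
\[
\int_Sf\kappa_+^{1/3}\le(1+\varepsilon)\,s\Big(\frac{12}k\Big)^{1/3}.
\]
\end{lemma}
\begin{proof}
Suppose there are counterexamples with $k\to\infty$. By Lemma \ref{lem:basic}(c), Corollary \ref{cor:size} and $J\le s$, the left side is $O(n/k)=O(s^{1/3}k^{-1/3})$. Hence $s$ is bounded, $|S|=\Theta(k^{-1/3})$ and $n=\Theta(k^{2/3})$. In particular, $v\le(1+o(1))/k$.

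Pass to a subsequence on which $s$ is constant and the location $z$ tends to some $z_0\in K$. We may also assume that each of the $s$ stacks in $S$, taken in left-to-right order, either has bounded size or has size tending to infinity. Call these stacks \emph{light} and \emph{heavy}, respectively. We obtain a contradiction by proving
\begin{equation}\label{eq:goal}
\kappa(z_0)\,\mu(S)^3\le(12+o(1))\,s^3/k .
\end{equation}

Let $l<r$ be the endpoints of $S$. We first show that
\begin{equation}\label{eq:flat}
\mu(S)=(1+o(1))nv,\qquad c(l)-c(r)=o(1/k).
\end{equation}
Let $\tilde c$ be the minimum of the cost functions of the heavy stacks in $S$. It is $o(1)$-Lipschitz. Our stack is heavy and attains the minimum cost at $r$, so $\tilde c(r)=c(r)$. By Lemma \ref{lem:spans}(b), $c=\tilde c$ on $S$ outside the closures of the spans of the light stacks. These are boundedly many intervals of length $O(1/k)$.

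Thus, within distance $O(1/k)$ of $r$, the span contains an interval of length $2c(r)$ on which $c=\tilde c=c(r)+o(1/k)$. Lemma \ref{lem:basic}(b), applied at its midpoint, gives
\[
2f(z_0)c(r)\le v+o(1/k).
\]
The same holds at $l$. On the other hand,
\[
nv\le\mu(S)=(1+o(1))f(z_0)\,n\,(c(l)+c(r)).
\]
So all three inequalities are asymptotically tight, which proves \eqref{eq:flat}.

\medskip\noindent\emph{Case I: $s\ge2$.} By Lemma \ref{lem:trim} and \eqref{eq:flat}, we have $\mu(T)=(1+o(1))\mu(S)$ and $D(l',r')\le(s+o(1))/k$. Lemma \ref{lem:deficit}(a) gives $\kappa(z_0)\mu(S)^3\le(24s+o(1))/k$. Since $24s\le12s^3$, this proves \eqref{eq:goal}.

\medskip\noindent\emph{Case II: $s=1$.} Now $U=S$, and we need a more precise deviation. The cost function of each other stack is affine on $[l,r]$ and is at least $c$ at both endpoints. It therefore lies above the linear interpolant of $c(l)$ and $c(r)$, whose slope is $o(1/n)$ by \eqref{eq:flat}.

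Let $h=c(r)=(r-z)/n$. Move one member of the stack to $y=r-h$, and put $a=y-(1-1/n)h$. For large $k$, the costs after the move are as follows.
\[
\begin{array}{c|ccc}
\text{client}&\text{the mover}&\text{its former stack}&\text{any other stack}\\\hline
a&(1-1/n)h&(1-1/n)h&\ge(1-1/n)h\\
r&h&nh/(n-1)&\ge h
\end{array}
\]
On $[a,r]$ the mover's cost is convex and all other costs are affine. So the mover wins this whole interval, up to finitely many ties. The equilibrium condition gives
\[
v\ge\Big(2-\frac1n\Big)\frac{r-z}{n}\,f(r)\big(1-O(1/k)\big).
\]
Combining this with the corresponding inequality at $l$,
\[
M(l,r)\le\frac{nv}{1-1/(2n)}\big(1+O(1/k)\big)=nv+\Big(\frac12+o(1)\Big)v .
\]
Since $\mu(S)=nv$, we get $D(l,r)\le(\frac12+o(1))/k$. Lemma \ref{lem:deficit}(a) now proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:main}
For every positive $C^2$ density $f$,
\[
\int_Ef\kappa^{1/3}\ \le\ \liminf_{k\to\infty}\frac{N_k(f)}{(k/12)^{1/3}}\ \le\ \limsup_{k\to\infty}\frac{N_k(f)}{(k/12)^{1/3}}\ \le\ \int_Xf\kappa_+^{1/3}.
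\]
In particular, $N_k(f)=\Theta(k^{1/3})$ if $E\ne\emptyset$. If $1/f^2$ is concave, then
\[
N_k(f)=\Big(\frac k{12}\Big)^{1/3}\int_Xf\kappa^{1/3}+o(k^{1/3}).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound, fix a compact $K\subseteq E$ and $\varepsilon>0$. Take an equilibrium with $N=N_k(f)=O(k^{1/3})$ stacks. Let $\mathcal F$ be the family of spans of those stacks with $n\ge2$ whose trimmed spans meet $K$.

Apart from finitely many points, a client in $K$ not covered by $\mathcal F$ either uses a singleton or lies in a piece not contained in its stack's trimmed span. By Lemmas \ref{lem:basic}(a) and \ref{lem:trim}, each piece of either kind has mass at most $2/k$. By Lemma \ref{lem:spans}(c), there are at most $N^2$ pieces in total. The uncovered part of $K$ thus has mass at most $2N^2/k=o(1)$.

The maximal spans in $\mathcal F$ are disjoint by Lemma \ref{lem:spans}(a), so together they contain at most $N$ stacks. Summing Lemma \ref{lem:key} over them gives
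\[
\int_Kf\kappa^{1/3}\le(1+\varepsilon)N\Big(\frac{12}k\Big)^{1/3}+o(1).
\]
Let $k\to\infty$, then let $\varepsilon\to0$ and let $K$ exhaust $E$. The last two statements follow from Lemma \ref{lem:deficit}(b) and (c).
\end{proof}

\subsection*{The Effect of Polarization}
The next example shows that the upper bound of Theorem \ref{thm:main} need not be tight when $\kappa$ changes sign.

\begin{proposition}\label{prop:example}
Let $f_a$ be proportional to $1+a(2x-1)^2$. Then $N_k(f_0)=1$. If $0<a<1$, then $N_k(f_a)=\Theta(k^{1/3})$. If $a>1$, then $N_k(f_a)=2$ for all large $k$.
\end{proposition}
\begin{proof}
The case $a=0$ is \cite[Proposition 3.2]{ALP}. For $a>0$, rescale $X$ to $[-1,1]$, so that the density is $f(x)=(1+ax^2)/(2+2a/3)$.

Let $0<a<1$. We show that $0\in E$. First, $\kappa(0)>0$. For $l\le0\le r$ with $l<r$, put $A=al^2$ and $B=ar^2$. The mean of $1+ax^2$ on $[l,r]$ is at most $1+(A+B)/3$. The harmonic mean of its endpoint values is $1+(A+B+2AB)/(2+A+B)$. The latter is larger, because $A+B+4AB>A^2+B^2$ for $A,B\in[0,1)$ not both zero. So $D(l,r)>0$, and Theorem \ref{thm:main} applies.

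Let $a>1$. By Lemma \ref{lem:trim}, a single stack requires $D(-1,1)=O(1/k)$. Since $D(-1,1)=2f(1)-1>0$, this is impossible for large $k$. To construct two stacks, we find $z\in(0,1)$ with
\begin{equation}\label{eq:two}
|y-z|(1+ay^2)<\frac{3+a}6\qquad\text{for all }y\in[0,1].
\end{equation}
If $a\le3$, the left side decreases on $[0,z]$ and increases on $[z,1]$. So any $z$ with $\frac{3+5a}{6+6a}<z<\frac{3+a}6$ works, and this range is nonempty since $a>1$. At $a=3$ we may take $z=5/6$. This choice works for all larger $a$ too, because $|y-\frac56|\,y^2\le\frac16$.

Condition \eqref{eq:two} says that $4f(y)|y-z|<1$ on $[0,1]$. Let $n_1=\lfloor k/2\rfloor$, $n_2=k-n_1$ and $h=2z/k$, and choose $b$ with $\mu[-1,b]=n_1/k$. Place stacks of these sizes at $b-n_1h$ and $b+n_2h$. As in Section \ref{sec:exist}, no client passes a stack, either before or after a switch. Every facility thus earns $1/k$.

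A switch moves the boundary by $h$. It adds mass $(2zf(0)+o(1))/k<1/k$ to the joined stack, so it is unprofitable. A facility moving alone to $\pm y$, with $y\in[0,1]$, earns at most $(4f(y)|y-z|+o(1))/k<1/k$, uniformly in $y$.
\end{proof}

\section{Conclusion and Future Directions}
For every smooth positive density, facility synergy yields exact equilibria once there are enough facilities. The concentration it supports is fragile, however. Arbitrarily close to the uniform density, the least number of malls can grow as $k^{1/3}$, and a mall much larger than $k^{2/3}$ then survives only with smaller stacks scattered through its span.

Several questions remain. When $\kappa$ changes sign, the two bounds in Theorem \ref{thm:main} may differ, and we do not know whether $N_k(f)/k^{1/3}$ always converges. Borderline densities, such as $a=1$ in Proposition \ref{prop:example}, might have other growth rates. Our results also leave open small $k$, and densities that vanish or are not smooth.

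\begin{thebibliography}{99}
\bibitem{ALP} E. Anshelevich, J. Lin and N. Prisament. Hotelling-Downs with facility synergy: The mall effect. arXiv:2606.26055, 2026. Conference version in SAGT 2025.
\bibitem{Aur} F. Aurenhammer. The one-dimensional weighted Voronoi diagram. \emph{Information Processing Letters} 22, 1986.
\bibitem{Downs} A. Downs. \emph{An Economic Theory of Democracy}. Harper, 1957.
\bibitem{EL} B. C. Eaton and R. G. Lipsey. The principle of minimum differentiation reconsidered: Some new developments in the theory of spatial competition. \emph{Review of Economic Studies} 42, 1975.
\bibitem{Fournier} G. Fournier. General distribution of consumers in pure Hotelling games. arXiv:1602.04851.
\bibitem{FS} G. Fournier and M. Scarsini. Location games on networks: Existence and efficiency of equilibria. arXiv:1601.07414.
\bibitem{FSch} G. Fournier and M. Schr\"oder. Popularity in location games. arXiv:2401.07732.
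\bibitem{FHMT} R. Frongillo, M. Hsu, M. Monroe and A. Thilagar. Equilibria in large position-optimization games. arXiv:2602.15225.
\bibitem{GN} R. M. Gray and D. L. Neuhoff. Quantization. \emph{IEEE Transactions on Information Theory} 44, 1998.
\bibitem{Hotelling} H. Hotelling. Stability in competition. \emph{Economic Journal} 39, 1929.
\bibitem{NS} M. N\'u\~nez and M. Scarsini. Competing over a finite number of locations. \emph{Economic Theory Bulletin} 4, 2016.
\bibitem{OP} M. J. Osborne and C. Pitchik. The nature of equilibrium in a location model. \emph{International Economic Review} 27, 1986.
\bibitem{OT} M. J. Osborne and R. Tourky. Party formation in single-issue politics. \emph{Journal of the European Economic Association} 6, 2008.
\end{thebibliography}

\appendix
\section{A Large Mall Sustained by Bubbles}\label{app}
We prove Theorem \ref{thm:bubbles}(b). The placement consists of one stack of size $n$, which we call the mall, followed by $R=(k-n)/2$ pairs. We choose a small $\eta>0$, then $\varepsilon$ small in terms of $\eta$, and then take $k$ large. Implied constants depend only on $f$. We use $1/k\le\varepsilon/n$ and $1/n\le\varepsilon$ throughout.

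\paragraph{The placement}
For $\lambda\in[\frac1{2k},\frac2k]$, put the mall at $z=n\lambda/(2f(0))$, and let
\[
P(x)=\frac{2f(x)|x-z|}{n},\qquad G(x)=\frac{\min\{P(x),(1+\eta)\lambda\}}{2f(x)} .
\]
The function $G$ is $O(1/n)$-Lipschitz and is at most the cost of the mall. The set $\{P\le2\lambda\}$ lies within $O(\varepsilon)$ of $z$, where $P$ grows with $|x-z|$ at rate $\Theta(1/n)$. Hence $fG$ is nondecreasing on $[z,\infty)$, and there is a unique $r>z$ with $P(r)=\lambda$.

Since also $P(0)=\lambda$, we have $M(0,r)=n\lambda$. By Lemma \ref{lem:deficit}, $0<D(0,r)=O(n^3/k^3)$. As $n^3\ge k^2$, we can fix an integer $g=O(n^3/(\eta k^2))$, independent of $\lambda$, such that
\[
\beta:=\frac{\lambda+D(0,r)}{g}\le\eta\lambda .
\]
Note that $g=O(\varepsilon^2n/\eta)$, so $g<R$.

Pair $i$ is placed at $y_i$, in a \emph{cell} $[a_i,b_i]$. Starting from $a_1=r$, define
\[
y_i=a_i+2G(a_i),\qquad b_i=y_i+2G(b_i),\qquad
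\mu[b_i,a_{i+1}]=\begin{cases}\beta,&i\le g,\\0,&i>g,\end{cases}
\]
with $a_{i+1}\ge b_i$. For the last pair, use $b_R=y_R+2G(b_R)/(1+\eta)$ instead. These points are uniquely determined and continuous in $\lambda$. Each cell has mass $(2+O(\eta))\lambda$, so $\mu[0,b_R]=(1+O(\eta))k\lambda$. We can therefore fix $\lambda$ with $b_R=1$.

\paragraph{Utilities}
The $g$ gaps between cells lie within $O(g/k)$ of $r$. There $P\le(1+O(g/n))\lambda<(1+\eta)\lambda$. So $G$ equals the cost of the mall from $0$ through the last gap. Within $X$, the cost of a pair is below $G$ exactly on its cell, up to endpoints. Each pair thus serves its cell, and the mall serves $[0,r]$ and the gaps.

The mall's market has $g+1=O(n^3/(\eta k^2))$ pieces and mass $(n+1)\lambda$. Its members earn
\[
v=\lambda(1+1/n).
\]
For $i<R$, a member of pair $i$ earns $w_i=(f(a_i)G(a_i)+f(b_i)G(b_i))(1+O(1/k))$. A member of the last pair earns $w_R=(1+\eta/2+o(1))\lambda$. Since $G(b_1)=G(r)\frac{n+2}{n-2}$ and $fG$ is nondecreasing,
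\[
w_1=\lambda\Big(1+\frac{2+O(\varepsilon)}n\Big),\qquad
w_i\ge\lambda\Big(1+\frac{4-O(\varepsilon)}n\Big)\quad(i\ge2).
\]
In particular, every facility earns at least $v$.

\paragraph{Moving to an unoccupied point}
We apply Lemma \ref{lem:single}, bounding $2H\bar m/(\bar m+1)$ in each region.
\begin{itemize}[nosep]
\item To the left of the mall, it is at most $2z/n=\lambda/f(0)$.
\item Between the mall and $y_1$, the distance is $(n+2)G(r)$ and $(m,m')$ is $(n-1,2)$, $(n,1)$ or $(n,2)$. In each case it is at most $2G(r)=\lambda/f(r)$, and $b=r+O(1/k)$.
\item Between pairs $i$ and $i+1$, the distance is $(2+O(\eta))\lambda/f(y_i)$, with $m+m'\ge3$ and $\bar m=2$. So it is at most $(\frac89+O(\eta))\lambda/f(y_i)$.
\item To the right of $y_R$, it is at most $1-y_R=\lambda/f(1)$.
\end{itemize}
In all cases the mover earns at most $\lambda(1+O(1/k))\le\lambda(1+O(\varepsilon)/n)<v$.

\paragraph{Joining the mall}
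The mall's new cost is at least $\frac n{n+1}G$. In the mover's cell, the remaining singleton is cheaper than the mall on a fraction at least $\frac12-O(\eta)$ of the cell. So the mall gains at most $(1+O(\eta))\lambda$ there.

In any other cell the mall gains a fraction $O(1/n)$, and it gains nothing unless $\frac n{n+1}P<(1+\eta)\lambda$ somewhere in the cell. This holds for $O(\eta n)$ cells, which contribute $O(\eta\lambda)$ in total. The mover thus earns at most $\lambda(1+(1+O(\eta))/n)$, which is less than every $w_i$.

\paragraph{Joining pair $j$}
First suppose $j=1$ and the mover comes from pair $2$. The new triple is at distance $d=(n+2)G(r)$ from the mall, and is cheaper than the mall on an interval of length $\frac{3d}{n+3}+\frac{3d}{n-3}$. The mover earns at most $\lambda(1+(2+O(\varepsilon))/n)<w_2$.

In all other cases, let $h=\lambda/(2f(y_j))$. Clients still pay $O(1/k)$ after the move, so the triple's market lies within $O(1/k)$ of $y_j$. In this range, consecutive pairs are $(4+O(\eta))h$ apart, and each cell extends $(2+O(\eta))h$ on both sides of its pair.

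We claim that the triple's market lies within $3h$ of $y_j$, apart from a set of length $O(\eta h)$. A client whose former stack was not a pair containing the mover still pays at most $(1+O(\eta))h$, which proves the claim for such clients. If the mover left a pair at distance $d$ from $y_j$, the remaining singleton is cheaper than the triple at distances from $3d/4$ to $3d/2$ on its side. Up to length $O(\eta h)$, this range covers the part of its cell beyond $3h$ when the pair is adjacent, and its whole cell otherwise. This proves the claim.

On at least one side, the triple faces an intact neighboring pair or the endpoint $1$. On that side the bound $3h$ improves to $12h/5$ or $2h$, respectively. The mover therefore earns at most
\[
\frac13\Big(3+\frac{12}5+O(\eta)\Big)hf(y_j)=\Big(\frac9{10}+O(\eta)\Big)\lambda<v .
\]
No deviation is profitable, so the placement is an equilibrium. \qed

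\end{document}
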